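# Sharp Travel-Distance Bounds for Decentralised Optimal Coordination of Anonymous Multi-Robot Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When robots physically follow a distributed optimisation algorithm, every revision of their estimates costs fuel. This paper determines how far $N$ heterogeneous discrete-time linear robots must travel to meet at the mean of static references in the unit ball of $\mathbb R^q$. The robots come from a finite catalogue of controllable models satisfying the usual regulation condition. They run a deterministic protocol on a fixed connected undirected graph, without identifiers or knowledge of $N$.

Suppose that accuracy $1/N$ is due after $O(N^c)$ steps, where $c>1$, and let $H=\log_c\ln N$. The optimal worst-case distance of the busiest robot is $2H+O(1)$. The optimal worst-case fleet average is $\sqrt H+O(1)$ for $q\ge2$, and $\sqrt{2H/\pi}+O(1)$ for $q=1$. The lower bounds hold on rings with unlimited memory and message size. One clocked algorithm, sending $q+1$ numbers per step, attains them on all graphs.

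In contrast, every finite-dimensional, linear time-invariant, Laplacian-coupled protocol with size-independent gains that converges on all rings incurs $\Omega(\log N)$ and $\Omega(\sqrt{\log N})$, respectively. Started from zero on rings, the algorithm of Dong et al. (AAMAS 2023) has exactly these orders. Finally, a fixed stopping distance $\varepsilon\in(0,1/2]$ makes the optimal fleet average bounded, while the busiest robot still travels $(2-2\varepsilon)H+O(1)$.

**Keywords:** Optimal Coordination, Multi-robot Systems, Anonymous Networks, Path Length, Lower Bounds

## 1 Introduction

A common way to coordinate a robot team is to let a distributed optimiser generate a reference for each robot and to track that reference with a local controller. Dong, Li, Zhao, Ding and Huang [1] developed this design for heterogeneous discrete-time linear robots. They proved that the robots meet at the minimiser of $\sum_i\|y-r_i\|^2$, and tested the method on rings. Their robots use neither identifiers nor the network size, and on a ring the work per step is independent of that size.

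Convergence, however, says nothing about the length of the journey. A robot that waits for better information saves fuel. Yet it cannot wait indefinitely, since the network may be small and its deadline may be near. This paper asks how much travel is caused by the particular algorithm of [1], and how much is unavoidable in its information model.

The answer comes from bounded martingales. On a suitable ring, any correct protocol makes a typical robot retrace a prescribed martingale backwards. Conversely, on any graph, the robots can compute estimates that are essentially conditional averages of a martingale. The deadline fixes the number of martingale steps, and the two directions agree up to an additive constant.

There are three contributions, all for deterministic anonymous protocols and static references in the unit ball.

1. For every deadline $O(N^c)$ with $c>1$, the optimal worst-case distances of the busiest robot and of the average robot are determined up to additive constants (Theorems 2 and 4). The algorithm extends to smooth strongly convex costs (Theorem 3).
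2. The algorithm of [1] is order-optimal on rings among linear time-invariant (LTI) Laplacian-coupled protocols with size-independent gains. This whole class is exponentially far from the optimum: it pays $\log N$ where $\log\log N$ suffices (Theorems 5 and 6).
3. If robots may stop at distance $\varepsilon\in(0,1/2]$ from the optimum, the optimal fleet average for large $N$ lies between $1/(2\varepsilon)-3$ and $1/\varepsilon+O(1)$. For $q=1$ it equals $1/(2\varepsilon)+O(1)$.

Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 presents and analyses the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

The reference generator of [1] is a primal–dual method of the type studied by Wang and Elia [2] and by Lei et al. [3]. Olshevsky [4] obtained linear-time averaging when the network size is approximately known. Di Luna and Viglietta [5] showed that anonymous agents can stabilise on the exact average within $2N-2$ rounds without knowing $N$, even in connected dynamic networks. Their agents revise their outputs at no cost. Theorem 4 shows that any linear deadline forces some robot to travel $\Omega(\log N)$.

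Movement has been studied for particular dynamics. Chazelle [6] defined the kinetic $s$-energy, which for $s=1$ is the total distance considered here. He bounded the related total $s$-energy of averaging systems on switching graphs, exponentially in general and polynomially for connected reversible systems. Gupta et al. [7] found a square-root-logarithmic dependence on the condition number for the path length of gradient descent on quadratics. Neither work optimises over protocols. We know of no earlier bound on the growth of travel distance that covers all protocols in our model.

Several tools are borrowed.

- Angluin [8] introduced the indistinguishability argument for anonymous networks. Attiya et al. [9] used repetitive rings for message lower bounds, and Hendrickx et al. [10] used replication to characterise computable functions.
- Mertens and Zamir [11] found the constant $\sqrt{2/\pi}$ for the maximal variation of a bounded real martingale. De Meyer [12] explained it through duality and the central limit theorem, which is the route followed in Lemma 2.
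- The martingale representation of Markov iterates is due to Rota [13], and their Chebyshev expansion to Carne [14].
- Approximating a martingale by a short path goes back to Pisier and Xu [15]. The scalar dead-band follower appears in Łochowski's work on truncated variation [16].
- The bounded product in Theorem 5 is a device of Salem and Zygmund [17].

Table 1 positions the results.

**Table 1. Worst-case distances. Here $H=\log_c\ln N$, $\gamma_1=\sqrt{2/\pi}$, and $\gamma_q=1$ for $q\ge2$.**

| Protocol | Busiest robot | Fleet average |
|---|---|---|
| Algorithm of [1], on rings, from zero | $\Theta(\log N)$ | $\Theta(\sqrt{\log N})$ |
| Any convergent LTI protocol (Section 5.2) | $\Omega(\log N)$ | $\Omega(\sqrt{\log N})$ |
| Any protocol with deadline $O(N)$ | $\Omega(\log N)$ | $\Omega(\sqrt{\log N})$ |
| **Optimum for deadline $O(N^c)$, $c>1$** | $2H+O(1)$ | $\gamma_q\sqrt H+O(1)$ |

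## 3 Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^q$. For $x=\mathrm{col}(x_1,\dots,x_N)$, put $\|x\|_*=(\frac1N\sum_i\|x_i\|^2)^{1/2}$. The mean of the $\|x_i\|$ is at most $\|x\|_*$, and their maximum is at most $\sqrt N\|x\|_*$. Matrices of size $N\times N$ act blockwise, and $\Pi=\frac1N\mathbf 1\mathbf 1^T$. The letter $C$ without a subscript denotes a constant that may change from line to line. Throughout, $N\ge3$, and

$$(\gamma_q,\alpha_q)=(\sqrt{2/\pi},\,1)\ \text{ if }q=1,\qquad(\gamma_q,\alpha_q)=(1,\,1/\sqrt2)\ \text{ if }q\ge2 .$$

### 3.1 Graph Theory

**Assumption 1.** The robots are the vertices of a fixed, simple, connected, undirected graph.

Let $d_i$ be the degrees and $\mathcal L$ the unweighted Laplacian. The lazy Metropolis matrix $P$ has $P_{il}=1/(2\max\{d_i,d_l\})$ on edges, zeros elsewhere off the diagonal, and unit row sums. It is symmetric and stochastic, with spectrum in $[0,1]$.

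Each vertex is adjacent to at most three vertices of a shortest path. The degrees along such a path therefore sum to at most $3N$, and the values $1/P_{il}$ on its edges sum to at most $12N$. By Cauchy–Schwarz,

$$\|x_i-x_l\|^2\le12N\,\langle x,(I-P)x\rangle\quad\text{for all }i,l.\tag{1}$$

Applying (1) to vectors of mean zero shows that the spectral gap is at least $1/(12N^2)$. Hence

$$\|P^m-\Pi\|\le e^{-m/(12N^2)}.\tag{2}$$

### 3.2 Optimal Coordination

Robot $i$ has dynamics
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k)\in\mathbb R^q,$$
and a static reference $r_i\in\mathbb B$. Except in Section 4.4, its cost is $f_i(y)=\|y-r_i\|^2$, so the optimum is $y^*=\frac1N\sum_ir_i$.

**Assumption 2.** The models come from a fixed finite catalogue. Each pair $(A_i,B_i)$ is controllable, and $\begin{bmatrix}A_i-I&B_i\\C_i&0\end{bmatrix}$ has full row rank. The initial states lie in a fixed ball centred at zero.

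The conditions on each model are those of [1]. They give matrices $\Psi_i,G_i$ with $(A_i-I)\Psi_i+B_iG_i=0$ and $C_i\Psi_i=I$. With $A_i-B_iK_i$ Schur stable, the controller of [1] is

$$u_i=-K_ix_i+(G_i+K_i\Psi_i)\xi_i,\tag{3}$$

where the reference $\xi$ and the multiplier $\nu$ obey

$$\begin{aligned}\xi(k+1)&=\xi(k)-\beta\big[\mathcal L\xi(k)+\mathcal L\nu(k)+2(\xi(k)-r)\big],\\ \nu(k+1)&=\nu(k)+\beta\mathcal L\xi(k).\end{aligned}\tag{4}$$

### 3.3 Problem Formulation

A *protocol* is a deterministic rule shared by all robots. Each robot knows its own model, state, cost and degree, as well as the step number. It exchanges one message with its neighbours per step. It has no identifier and no information about $N$. Memory, computation and message size are unrestricted.

Let $T$ be a nondecreasing function with positive integer values, and let $\varepsilon\in[0,1/2]$. A protocol *meets the deadline $T$ with stopping distance $\varepsilon$* if, on every instance,

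$$\|y_i(k)-y^*\|\le\varepsilon+1/N\qquad\text{for all }i\text{ and all }k\ge T(N).\tag{5}$$

It has *exponent* $c>1$ if it meets $T(N)=\lceil aN^c\rceil$ for some $a>0$. We write $H=\log_c\ln N$. The distances of interest are

$$\ell_i=\sum_{k\ge0}\|y_i(k+1)-y_i(k)\|,\qquad \ell_{\max}=\max_i\ell_i,\qquad \ell_{\rm avg}=\frac1N\sum_i\ell_i .$$

**Remark 1.** The information model is essential. With a known bound on $N$, or with identifiers, the robots could compute $y^*$ before moving and travel $O(1)$. The protocol (3)–(4) uses neither.

## 4 Algorithm Development and Distance Analysis

### 4.1 High-Level Reference Generator

The generator works in stages. Stage $j$ computes an estimate that is accurate if the network has at most $n_j$ robots. Fix $c>1$, and for $j\ge1$ set

$$n_j=e^{c^j+j},\qquad s_j=\lceil12n_j^2\ln n_j\rceil,\qquad D_j=\big\lceil\sqrt{12s_j\ln n_j}\,\big\rceil=O(n_j\ln n_j).$$

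Let $\mathcal T_l$ be the Chebyshev polynomials, and let $S$ be a sum of $2s_j$ independent fair signs. Define the deterministic polynomial
$$p_j(\lambda)=\mathbb E\big[\mathcal T_{|S|}(\lambda)\,\mathbf 1_{|S|\le D_j}\big].$$

Starting from $\xi_i(0)=w_i^0=0$, robot $i$ performs three operations in stage $j$.

1. **Estimate.** Holding $\xi_i$ fixed, it computes $(p_j(P)r)_i$ in $D_j$ steps by the three-term Chebyshev recurrence. It projects the result onto $\mathbb B$ to obtain $z_i^j$.
2. **Choose a waypoint.** It takes $w_i^j$ to be the point nearest to $w_i^{j-1}$ in the closed ball of radius $\varepsilon$ about $z_i^j$.
3. **Move.** It moves $\xi_i$ from $w_i^{j-1}$ to $w_i^j$ at constant velocity in $2^j$ steps.

Each message consists of one vector in $\mathbb R^q$ and the sender's degree. Since $n_{j+1}\ge en_j$, stage $j$ ends at a time $t_j=O(n_j\ln n_j)$.

### 4.2 Control of Linear Multi-Robot Systems

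Each robot tracks $\xi_i$ through (3). By controllability, we choose $K_i$ so that $\bar A_i=A_i-B_iK_i$ is nilpotent.

Put $v_i(k)=\xi_i(k+1)-\xi_i(k)$, with $v_i(k)=0$ for $k<0$. The variable $\bar x_i=x_i-\Psi_i\xi_i$ satisfies $\bar x_i(k+1)=\bar A_i\bar x_i(k)-\Psi_iv_i(k)$. If $\bar n$ is the largest state dimension in the catalogue, it follows that

$$y_i(k)-\xi_i(k)=C_i\bar A_i^kx_i(0)-\sum_{l=0}^{\bar n-1}C_i\bar A_i^l\Psi_i\,v_i(k-1-l).\tag{6}$$

### 4.3 Distance Analysis

The analysis has three parts. We first study the waypoint rule and bounded martingales. We then bound the path of the generator, and finally transfer the bounds to the robots.

#### 4.3.1 Followers and martingales

Given $w^0$ and points $z^1,\dots,z^h$, the *$\varepsilon$-follower* is the sequence $w^j$ produced by the waypoint rule. Its step lengths are $\delta_j=\|w^j-w^{j-1}\|=(\|z^j-w^{j-1}\|-\varepsilon)_+$.

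**Lemma 1.**

(a) For $j\ge2$, $\delta_j\le\|z^j-z^{j-1}\|$.

(b) If $w^0=0$, all $z^j\in\mathbb B$, and $\varepsilon\le1/2$, then $\sum_j\delta_j\le(2-2\varepsilon)h$.

(c) If $\varepsilon>0$ and $\|o^j-z^j\|\le\alpha_q\varepsilon$ for all $j$, then
$$\alpha_q\sum_j\delta_j\le\|w^0-o^1\|+\sum_{j\ge2}\|o^j-o^{j-1}\|.$$

(d) If $Z_0,\dots,Z_h$ is a bounded martingale, $w^0=Z_0$ and $z^j=Z_j$, then
$$\mathbb E\sum_j\delta_j(2\varepsilon+\delta_j)=\mathbb E\|Z_h-Z_0\|^2-\mathbb E\|Z_h-w^h\|^2 .$$

*Proof.* Part (a) follows from $\|w^{j-1}-z^{j-1}\|\le\varepsilon$.

For (b), suppose that $\delta_j>0$. Let $u$ be the unit direction of the step, and put $t=\langle z^j,u\rangle\le1$. Then $w^j=z^j-\varepsilon u$, so $\delta_j\le t-\varepsilon+\|w^{j-1}\|$. As $\varepsilon\le1-\varepsilon$,
$$\|w^j\|^2\le(1-\varepsilon)^2+2\varepsilon(1-t)\le(2-\varepsilon-t)^2 .$$
Thus $\delta_j+\|w^j\|-\|w^{j-1}\|\le2-2\varepsilon$. This also holds when $\delta_j=0$, and summing gives (b).

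For (c), move a point $w$ at unit speed from $w^{j-1}$ to $w^j$. It heads towards $z^j$ from a distance greater than $\varepsilon$. The angle between $z^j-w$ and $o^j-w$ is zero if $q=1$, and at most $\pi/4$ otherwise. Hence
$$\alpha_q\delta_j\le\|w^{j-1}-o^j\|-\|w^j-o^j\|.$$
Sum over $j$ and use the triangle inequality.

For (d), we have $\|Z_j-w^{j-1}\|^2-\|Z_j-w^j\|^2=\delta_j(2\varepsilon+\delta_j)$. Since $w^{j-1}$ depends only on the past,
$$\mathbb E\|Z_j-w^{j-1}\|^2=\mathbb E\|Z_{j-1}-w^{j-1}\|^2+\mathbb E\|Z_j-Z_{j-1}\|^2.$$
Sum over $j$ and use the orthogonality of martingale increments. ∎

A martingale is *dyadic* if $Z_j=\mathbb E[Z_h\mid\sigma_1,\dots,\sigma_j]$ for independent fair signs $\sigma_1,\dots,\sigma_h$.

**Lemma 2.** Let $h\ge1$.

(a) Every martingale $Z_0,\dots,Z_h$ in $\mathbb B$ satisfies $\mathbb E\sum_j\|Z_j-Z_{j-1}\|\le\gamma_q\sqrt h+C$.

(b) Some dyadic martingale in $\mathbb B$ satisfies $\mathbb E\|Z_j-Z_{j-1}\|\ge V_h/h$ for every $j$, where $\max\{\gamma_q\sqrt h-C,\sqrt{h/3}\}\le V_h\le\sqrt h$.

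In both parts $C$ is an absolute constant.

*Proof.* (a) For $q\ge2$, use Cauchy–Schwarz and $\sum_j\mathbb E\|Z_j-Z_{j-1}\|^2\le1$.

For $q=1$, take the sign of $Z_j-Z_{j-1}$, with values in $\{\pm1\}$. Let $m_j$ be its conditional mean given the past, and let $\eta_j$ be the sign minus $m_j$. Then $\mathbb E|Z_j-Z_{j-1}|=\mathbb E[\eta_jZ_h]$, so the variation is at most $\mathbb E|\sum_j\eta_j|$. Moreover $|\eta_j|\le2$, and the first three conditional moments of $\eta_j$ are $0$, $1-m_j^2$ and $-2m_j(1-m_j^2)$.

Let $U(x,t)=\mathbb E|x+\sqrt t\,\zeta|$, where $\zeta$ is standard normal. Then
$$U_{xx}=\sqrt{2/(\pi t)}\,e^{-x^2/(2t)},\qquad U_t=\tfrac12U_{xx},\qquad U_{xxx}=-\tfrac xtU_{xx},$$
and $|U_{xxxx}|,|U_{tt}|\le Ct^{-3/2}$. For $t\ge1$, Taylor's formula gives, conditionally on the past,
$$\begin{aligned}\mathbb E\,U(x+\eta_j,t)-U(x,t+1)&\le U_{xx}\Big(-\frac{m_j^2}2+\frac{|m_jx|}{3t}\Big)+Ct^{-3/2}\\&\le\frac{x^2U_{xx}}{18t^2}+Ct^{-3/2}\le Ct^{-3/2}.\end{aligned}$$
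Apply this with $x=\sum_{l<j}\eta_l$ and $t=h+1-j$, and sum over $j$. The errors are summable, so
$$\mathbb E\Big|\sum_j\eta_j\Big|\le\mathbb E\,U\Big(\sum_j\eta_j,1\Big)\le U(0,h+1)+C\le\sqrt{2h/\pi}+C .$$

(b) For $q\ge2$, start at zero and take steps of length $h^{-1/2}$ perpendicular to the current position, each with a fair sign. Then $\|Z_j\|^2=j/h$, and we take $V_h=\sqrt h$.

For $q=1$, let $S=\sum_j\sigma_j$ and $Z_h=\operatorname{sign}S$. Then $\mathbb E|Z_j-Z_{j-1}|\ge\mathbb E[\sigma_jZ_h]=\mathbb E|S|/h$. Take $V_h=\mathbb E|S|\le\sqrt h$. The lower bounds follow from Stirling's formula and from Hölder's inequality with $\mathbb ES^4\le3h^2$. ∎

#### 4.3.2 The reference generator

Since $\cos^{2s_j}\theta=\mathbb E\cos(S\theta)$, Hoeffding's inequality gives $|p_j(\lambda)-\lambda^{2s_j}|\le2n_j^{-3}$ on $[-1,1]$. Put $m^j=P^{2s_j}r$, whose blocks lie in $\mathbb B$. For every $N$ and $j$,

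$$\|z^j-m^j\|_*\le2n_j^{-3}.\tag{7}$$

Using also (2) and $n_j>4$, we obtain

$$\|p_j(P)-\Pi\|\le2n_j^{-2}\quad\text{and}\quad\|z_i^j-y^*\|\le1/n_j\qquad\text{whenever }n_j\ge N.\tag{8}$$

**Theorem 1.** Let Assumption 1 hold, let $n_J\ge N$, and put $\tilde\ell_i=\sum_{j\ge1}\|w_i^j-w_i^{j-1}\|$. With an absolute constant $C$,
$$\max_i\tilde\ell_i\le(2-2\varepsilon)J+C,\qquad\frac1N\sum_i\tilde\ell_i\le\min\Big\{\gamma_q\sqrt J,\ \frac1{2\alpha_q^2\varepsilon}\Big\}+C .$$
For $\varepsilon=0$, the second term of the minimum is read as $+\infty$.

*Proof.* By Lemma 1(a) and (8), a stage $j>J$ contributes at most $2/n_{j-1}$. These contributions have a bounded sum, so only the first $J$ stages matter. Lemma 1(b) gives the first inequality.

Let $(X_t)$ be the Markov chain with matrix $P$ and uniform $X_0$. By reversibility,
$$M_j:=(P^{s_j}r)_{X_{s_j}}=\mathbb E[r_{X_0}\mid X_t,\ t\ge s_j].$$
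Thus $M_J,M_{J-1},\dots,M_1$ is a martingale in $\mathbb B$, and $\mathbb E[M_j\mid X_0=i]=m_i^j$. Jensen's inequality and Lemma 2(a) give
$$\frac1N\sum_i\sum_{j=2}^J\|m_i^j-m_i^{j-1}\|\le\gamma_q\sqrt J+C .$$
By (7), replacing $m^j$ with $z^j$ costs only a constant. Lemma 1(a) then yields the bound $\gamma_q\sqrt J+C$.

Now let $\varepsilon>0$. Run an $(\alpha_q\varepsilon)$-follower along $M_J,\dots,M_1$, starting at $M_J$. Let $W_j$ be its point associated with $M_j$. By Lemma 1(d), its expected length is at most $1/(2\alpha_q\varepsilon)$. This follower runs backwards in the robots' time and serves only for comparison. Define
$$o_i^j=\mathbb E[W_j\mid X_0=i]+z_i^j-m_i^j .$$
Then $\|o_i^j-z_i^j\|\le\alpha_q\varepsilon$. By Jensen's inequality and (7), the paths $(o_i^j)_j$ have average length at most $1/(2\alpha_q\varepsilon)+C$. Lemma 1(c) completes the proof. ∎

#### 4.3.3 Linear robots

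**Theorem 2.** Let Assumptions 1 and 2 hold, with $c>1$ and $\varepsilon\in[0,1/2]$. The protocol of Sections 4.1 and 4.2 has exponent $c$ and stopping distance $\varepsilon$, and
$$\ell_{\max}\le(2-2\varepsilon)H+C,\qquad\ell_{\rm avg}\le\min\Big\{\gamma_q\sqrt H,\ \frac1{2\alpha_q^2\varepsilon}\Big\}+C .$$
The constant depends only on $c$ and the data of Assumption 2. If $\varepsilon=0$, then $y_i(k)\to y^*$.

*Proof.* In stage $j$ the velocity $v_i$ takes a single nonzero value at most, over one interval, and this value has norm at most $2^{1-j}$. Hence $\sum_k\|v_i(k)-v_i(k-1)\|\le4$. By (6), the tracking error has total variation at most $C$. Therefore $\ell_i\le\tilde\ell_i+C$.

Equation (6) also gives a constant $\chi$ such that
$$\|y_i(k)-\xi_i(k)\|\le\chi\max_{1\le l\le\bar n}\|v_i(k-l)\|\qquad(k\ge\bar n).$$
Let $J$ be the first index with $n_J\ge(1+\chi)N$. From time $t_J$ onwards, (8) and Lemma 1(a) give $\|\xi_i-y^*\|\le\varepsilon+1/n_J$ and $\|v_i\|\le1/n_J$. Thus (5) holds from time $t_J+\bar n$. The same estimate at later stages proves convergence when $\varepsilon=0$.

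Finally, since $c\le e^{c-1}$,
$$\frac{n_{j+1}\ln n_{j+1}}{n_j^c}=e^{1-(c-1)j}\,(c^{j+1}+j+1)\le C .$$
If $J\ge2$, then $n_{J-1}<(1+\chi)N$, so $t_J=O(N^c)$ and $J\le H+C$. Both bounds are immediate if $J=1$. Theorem 1 now applies. ∎

### 4.4 Smooth Strongly Convex Costs

For general costs, a path of penalised minimisers replaces the martingale.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient and has minimiser $r_i\in\mathbb B$, with $\mu$ and $L$ known. Let $y^*$ minimise $\sum_if_i$, and put $\Delta=\frac1N\sum_i(f_i(y^*)-f_i(r_i))$. For every $c>1$, some protocol with exponent $c$ and stopping distance zero satisfies
$$\ell_{\max}\le C(H+1),\qquad\ell_{\rm avg}\le\sqrt{2\Delta H/\mu}+C .$$
Here $C$ may also depend on $\mu$ and $L$.

*Proof.* Note that $\|y^*\|\le L/\mu$ and $\Delta\le L/2$. Take $n_j=e^{c^j+bj}$ with $b=2+1/(c-1)$, and define $p_j$ from $n_j$ as before. Only the estimation step changes. It now has three parts.

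*A slowly varying estimate.* Let $m^j$ minimise
$$\Phi_j(x)=\frac1N\Big[\sum_i\big(f_i(x_i)-f_i(r_i)\big)+4^jn_j^2\langle x,(I-P)x\rangle\Big].$$
We have $0\le\min\Phi_j\le\Delta$ and $\Phi_j\le\Phi_{j+1}$. Strong convexity gives $\frac\mu2\|m^{j+1}-m^j\|_*^2\le\min\Phi_{j+1}-\min\Phi_j$. Hence

$$\sum_{j<J}\|m^{j+1}-m^j\|_*\le\sqrt{2\Delta J/\mu}.\tag{9}$$

If $N\le n_j$, then (1) gives $\|m_i^j-m_l^j\|^2\le12\Delta\,4^{-j}$. Since $\sum_l\nabla f_l(m_l^j)=0$, it follows that
$$\|m_i^j-y^*\|\le(L/\mu)\max_l\|m_i^j-m_l^j\|\le C2^{-j}.$$
The condition number of $\Phi_j$ is $O(4^jn_j^2)$, and $\|m^j\|_*\le L/\mu$. Nesterov's accelerated method [18] reduces the distance to the minimiser by a factor $\eta$ in $O(\sqrt\kappa\ln(\kappa/\eta))$ iterations at condition number $\kappa$. For every $N$, it therefore produces $\hat m^j$ with $\|\hat m^j-m^j\|_*\le n_j^{-2}$ in $O(2^jn_j\ln n_j)$ exchanges.

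*An accurate estimate.* Starting from zero, iterate $x\leftarrow p_j(P)(x-\nabla F(x)/L)$, where $\nabla F(x)=\mathrm{col}(\nabla f_i(x_i))$. Suppose that $N\le n_j$. By $\|p_j(P)\|\le1$ and the first bound in (8), each iteration turns an error $d=\|x-\mathbf 1\otimes y^*\|_*$ into at most $(1-\mu/L)d+Cn_j^{-2}$. After $O(\ln n_j)$ iterations, every block is within $C/n_j$ of $y^*$.

*Combination.* Robot $i$ projects the accurate estimate onto the ball of radius $C2^{-j}$ about $\hat m_i^j$, and then onto $(L/\mu)\mathbb B$. The result is $z_i^j$. With $C$ large enough, both balls contain $y^*$ when $N\le n_j$, so that $\|z_i^j-y^*\|\le C/n_j$. For every $N$,
$$\|z^{j+1}-z^j\|_*\le\|m^{j+1}-m^j\|_*+C2^{-j}.$$

Stage $j$ ends by time $O(2^jn_j\ln^2n_j)$, which is $O(n_{j-1}^c)$ by the choice of $b$. The proof of Theorem 2 now applies with a larger constant in the definition of $J$. Inequality (9) bounds the average distance, and boundedness of the waypoints bounds the maximum. ∎

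## 5 Lower Bounds on Rings

All hard instances are rings of identical robots, of any model in the catalogue.

### 5.1 Arbitrary Protocols

Take $x_i(0)=0$. By induction on $k$, the output $y_i(k)$ is a function of $(r_{i-k},\dots,r_{i+k})$, with indices modulo $N$. This function depends on neither $i$ nor $N$.

Suppose that the protocol meets the deadline $T$ on rings. Choose nondecreasing integers $\kappa_j\ge12$, and define
$$N_0=3,\qquad T_j=T(N_j),\qquad b_j=\lceil T_j/N_j\rceil,\qquad N_{j+1}=2\kappa_jb_jN_j .$$
Note that $\sum_j1/N_j<1/2$.

Regard a sequence of references as a word. A robot is *shielded* by a word $W$ of length $N_j$ if it lies in a copy of $W$ with $b_j$ further copies immediately on each side. Up to time $T_j$, such a robot behaves as it would on the $N_j$-ring carrying $W$. Hence

$$\|y_i(T_j)-\operatorname{mean}(W)\|\le\varepsilon+1/N_j.\tag{10}$$

**Lemma 3.** Let $h\ge1$ and $N\ge N_{h+1}$.

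(a) Some $N$-ring instance has $\ell_{\max}\ge(2-2\varepsilon)h-6\sum_{j<h}\kappa_j^{-1}-1$.

(b) For every dyadic martingale $Z_0,\dots,Z_h$ in $\mathbb B$, there is an $N$-ring instance with the following property. A uniformly random robot $I$ can be coupled with $Z$ and with events $E_0,\dots,E_h$, jointly independent of $Z$, so that $\Pr(E_j)\ge1-3/\kappa_j$ and
$$\|y_I(T_j)-Z_{h-j}\|\le\varepsilon+1/N_j\quad\text{on }E_j .$$

*Proof.* (a) Fix a unit vector $u$, and let $W_0=(u,u,u)$. Form $W_{j+1}$ from $2b_j+1$ copies of $W_j$, followed by letters $(-1)^{j+1}u$ up to length $N_{j+1}$. The copies occupy a fraction at most $3/(2\kappa_j)$. The mean of $W_{j+1}$ is therefore within $3/\kappa_j$ of $(-1)^{j+1}u$.

Pad $W_{h+1}$ with zeros to length $N$. A robot lying in the middle copy at every level is shielded by each of $W_0,\dots,W_h$. Apply (10) and add up its displacements between the times $T_0,\dots,T_h$.

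(b) To each sign string $\sigma$ of length $h-j$ we attach a word $W(\sigma)$ of length $N_j$, called a level-$j$ word. At level zero, $W(\sigma)$ consists of three copies of $Z_h(\sigma)$. At level $j+1$, it consists of a run of $\kappa_jb_j$ copies of $W(\sigma,+)$ followed by a run of $\kappa_jb_j$ copies of $W(\sigma,-)$. By the martingale property, the level-$j$ word $W(\sigma)$ has mean $Z_{h-j}(\sigma)$.

Fill the ring with a run of $\lfloor N/N_h\rfloor\ge2\kappa_hb_h$ copies of $W(\emptyset)$, and pad it with zeros. The padding has probability at most $1/(2\kappa_h)$.

A position outside the padding is specified by $h$ signs, an index within the run at each level, and a letter of the level-zero word. For a uniform position, these coordinates are independent and uniform. The signs define $Z$. If $I$ lies in the padding, draw the signs independently.

Let $E_j$ be the event that $I$ is outside the padding and that its level-$j$ word is not among the first or last $b_j$ of its run. These events are jointly independent of the signs, and $\Pr(E_j^c)\le2/\kappa_j+1/(2\kappa_h)\le3/\kappa_j$. On $E_j$ the robot is shielded, so (10) applies. ∎

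**Theorem 4.** Consider any protocol that meets a deadline $T$ on rings with stopping distance $\varepsilon\in[0,1/2]$. The following bounds hold in the worst case over $N$-rings.

(i) If $T(N)=\lceil aN^c\rceil$ with $c>1$, then $\ell_{\max}\ge(2-2\varepsilon)H-C$. If also $\varepsilon=0$, then $\ell_{\rm avg}\ge\gamma_q\sqrt H-C$. The constant depends only on $a$ and $c$.

(ii) For every $T$, we have $\ell_{\max}\to\infty$, and $\ell_{\rm avg}\to\infty$ if $\varepsilon=0$. If $T(N)=O(N)$, the respective rates are $\Omega(\log N)$ and $\Omega(\sqrt{\log N})$.

(iii) For every $T$ and $\varepsilon>0$, we have $\ell_{\rm avg}\ge1/(2\varepsilon)-3$ for all sufficiently large $N$.

*Proof.* For $\varepsilon=0$, apply Lemma 3(b) to the martingale of Lemma 2(b). Independence gives

$$\ell_{\rm avg}\ge\sum_{j=1}^h\Pr(E_{j-1}\cap E_j)\frac{V_h}h-1\ge\frac{V_h}h\Big(h-6\sum_{j<h}\kappa_j^{-1}\Big)-1.\tag{11}$$

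(i) Take $\kappa_j=12\cdot2^j$. Then $\ln N_{j+1}\le c\ln N_j+C(j+1)$, so $\ln N_j\le Cc^j$. The largest $h$ with $N_{h+1}\le N$ therefore satisfies $h\ge H-C$. Lemma 3(a) and (11) give the claims, with small $N$ absorbed in $C$.

(ii) Take $\kappa_j=12$. The same two bounds give $\ell_{\max}\ge h/2-1$ and, for $\varepsilon=0$, $\ell_{\rm avg}\ge\sqrt{h/12}-1$. The largest admissible $h$ tends to infinity with $N$. For a linear deadline the $b_j$ are bounded, so $h=\Omega(\log N)$.

(iii) Work in the first coordinate. Let $\delta=\varepsilon/m$ for a large integer $m$. Let $Z$ be a simple random walk from zero with steps $\pm\delta$, stopped at $\pm\delta\lfloor1/\delta\rfloor$. Its $\varepsilon$-follower from zero has steps $\delta_j\in\{0,\delta\}$, so Lemma 1(d) gives
$$(2\varepsilon+\delta)\,\mathbb E\sum_j\delta_j\ge\mathbb EZ_h^2-\varepsilon^2 .$$
The walk stops almost surely, so $\lim_h\mathbb EZ_h^2\ge(1-\delta)^2$. We can thus fix $m$ and $h$ with $\mathbb E\sum_j\delta_j\ge1/(2\varepsilon)-1/2$.

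Apply Lemma 3(b) with $\kappa_j=\kappa$, and put $E=\bigcap_jE_j$. On $E$, shift the first coordinate of $y_I(T_{h-j})$ by at most $1/N_{h-j}$ to obtain a point $o^j$ within $\varepsilon$ of $Z_j$. The path $(o^j)$ has length at most $\ell_I+1$, and $|o^1|\le1$. Lemma 1(c) in dimension one gives $\sum_j\delta_j\le\ell_I+2$ on $E$. Hence
$$\ell_{\rm avg}\ge\Pr(E)\Big(\frac1{2\varepsilon}-\frac12\Big)-2 .$$
Since $\Pr(E)\ge1-3(h+1)/\kappa$, a sufficiently large $\kappa$ proves the claim for all $N\ge N_{h+1}$. ∎

**Remark 2.** Theorems 2 and 4 together give the last row of Table 1 and the stated results for a positive stopping distance. Quadratic costs have $\mu=2$ and $\Delta\le1$, so the factor $2$ under the square root in Theorem 3 cannot be reduced when $q\ge2$.

### 5.2 Linear Time-Invariant Protocols

A protocol is *LTI* if, on rings of identical robots, its closed loop has the form
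$$X(k+1)=F(\mathcal L)X(k)+F'(\mathcal L)r,\qquad X(0)=F''(\mathcal L)r,\qquad y_i=\Gamma X_i .$$
Here $X_i$ collects the finitely many plant and controller states of robot $i$, and $F(\mathcal L)=\sum_m\mathcal L^m\otimes F_m$ is a matrix polynomial, as are $F'$ and $F''$. No coefficient depends on $N$. The protocol (3)–(4), started from zero, is an example.

**Theorem 5.** If an LTI protocol converges to $y^*$ on every ring for all references, then its worst-case distances on $N$-rings satisfy $\ell_{\max}=\Omega(\log N)$ and $\ell_{\rm avg}=\Omega(\sqrt{\log N})$. No deadline is assumed.

*Proof.* Take references along the first axis, and read only the first output coordinate. The proof shows that the protocol must respond separately to $\Omega(\log N)$ spatial scales, and then excites them together.

*Step 1: Abel means.* For $0<s\le1$, let
$$Y_i(s)=s\sum_k(1-s)^ky_i(k)=y_i(0)+\sum_k(1-s)^{k+1}\big(y_i(k+1)-y_i(k)\big).$$
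The weights in the last sum are monotone in $s$ and lie in $[0,1]$. The total variation of $Y_i$ is therefore at most $\ell_i$.

If $\mathcal Lr=\lambda r$, then $Y(s)=R(s,\lambda)r$. By Cramer's rule, $R=\mathsf p/\mathsf d$ wherever $\mathsf d\neq0$, for polynomials $\mathsf p$ and $\mathsf d=\det(I-(1-s)F(\lambda))$. Note that $\mathsf d(1,\lambda)=1$.

Convergence gives $R(0^+,0)=1$, so $\mathsf p(\cdot,0)$ and $\mathsf d(\cdot,0)$ have the same finite order at $s=0$. It also gives $R(0^+,\lambda)=0$ for the infinitely many nonzero ring eigenvalues. Hence the lowest power of $s$ in $\mathsf p$ exceeds that in $\mathsf d$.

*Step 2: A scaling limit.* For $a>0$, let $\operatorname{val}_a(\mathsf p)$ be the minimum of $am+n$ over the monomials $s^m\lambda^n$ of $\mathsf p$. The function $a\mapsto\operatorname{val}_a(\mathsf p)-\operatorname{val}_a(\mathsf d)$ is continuous and piecewise linear. By Step 1, it vanishes for small $a$ and tends to $+\infty$.

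Fix $a$ to be its largest zero. Its right derivative there is positive. Let $\mathsf p_a(\tau)$ and $\mathsf d_a(\tau)$ be the sums of the minimising terms, evaluated at $(s,\lambda)=(\tau,1)$. The right derivative is the difference of their orders at $\tau=0$. Thus $g=\mathsf p_a/\mathsf d_a$ is a nonzero rational function with $g(0)=0$.

Choose $\tau_1>0$ so that neither polynomial vanishes on $(0,2\tau_1]$. Uniformly on compact subsets of this interval,

$$R(\tau\lambda^a,\lambda)\to g(\tau)\qquad\text{as }\lambda\to0^+.\tag{12}$$

We may assume that $g>0$ there; otherwise, reverse the sign of the operators $\mathcal D_m$ below.

*Step 3: Separated scales.* Let $g_0>0$ be the minimum of $g$ on $[2^{-2a}\tau_1,\tau_1]$. Choose $\tau_2\in(0,\tau_1)$ with $g\le g_0/8$ on $(0,\tau_2]$. Then choose an integer $Q\ge2$ with $\tau_1Q^{-2a}\le\tau_2$.

For a small constant $\delta>0$ and large $N$, put $h=\lfloor\log_Q(\delta N)\rfloor$. For $1\le m\le h$, define
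$$\rho_m=(2\pi Q^m/N)^{2a},\qquad\mathcal D_mr=Y(\tau_1\rho_m)-Y(\tau_2\rho_m).$$
The intervals $[\tau_2\rho_m,\tau_1\rho_m]$ lie in $(0,1]$ and have disjoint interiors. Hence

$$\ell_i\ge\sum_{m=1}^h|(\mathcal D_mr)_i|.\tag{13}$$

The vector $\phi^b_i=\cos(2\pi bi/N)$ has Laplacian eigenvalue $2-2\cos(2\pi b/N)$. It is also an eigenvector of the linear operator $\mathcal D_m$. By (12), for $b=\omega Q^m$ with $1\le\omega\le Q+1$, the corresponding eigenvalue is
$$g(\tau_1\omega^{-2a})-g(\tau_2\omega^{-2a})+o(1),$$
uniformly as $\delta\to0$. Fix $\delta$ so small that this eigenvalue is at least $3g_0/4$ for $\omega\in[1,2]$ and at most $g_0/2$ for $\omega\in[Q,Q+1]$.

*Step 4: The fleet average.* With independent fair signs $\sigma_m$, set
$$r_i=e^{-1/2}\operatorname{Im}\prod_{m=1}^h\Big(1+\sqrt{-1}\,\sigma_mh^{-1/2}\phi_i^{Q^m}\Big).$$
Then $|r_i|\le1$ and $\mathbb E[\sigma_mr]=(eh)^{-1/2}\phi^{Q^m}$. By (13),
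$$\mathbb E\ell_i\ge\sum_m\big|\mathbb E[\sigma_m(\mathcal D_mr)_i]\big|\ge\frac{3g_0}{4\sqrt{eh}}\sum_m\big|\phi_i^{Q^m}\big| .$$
The mean of $|\phi_i^b|$ over $i$ is at least the mean of $(\phi_i^b)^2$, which is at least $1/2$. Some choice of signs therefore gives $\ell_{\rm avg}=\Omega(\sqrt h)$.

*Step 5: The busiest robot.* Define
$$\psi^m=Q^{-m}\sum_{b=Q^m}^{2Q^m-1}\big(\phi^b-\phi^{b+(Q-1)Q^m}\big).$$
We have $\psi_0^m=0$. For $0<|i|\le N/2$, comparing each cosine with $1$, and separately summing the geometric series, gives
$$|\psi_i^m|\le C\min\big\{Q^m|i|/N,\ N/(Q^m|i|)\big\}.$$
Thus $\sum_m|\psi_i^m|\le C'$ for a constant $C'$ independent of $i$ and $N$. Step 3 gives $(\mathcal D_m\psi^m)_0\ge g_0/4$. For the admissible references $r=\sum_m\sigma_m\psi^m/C'$, the argument of Step 4 yields $\mathbb E\ell_0\ge hg_0/(4C')$. ∎

These bounds are attained by the algorithm of [1].

**Theorem 6.** Let Assumption 2 hold, and fix $0<\beta<1/8$. On $N$-rings, the protocol (3)–(4) started from zero has worst-case distances $\ell_{\max}=\Theta(\log N)$ and $\ell_{\rm avg}=\Theta(\sqrt{\log N})$.

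*Proof.* In the mode $\lambda\in[0,4]$, the iteration matrix of (4) is
$$M(\lambda)=I-\beta\begin{bmatrix}2+\lambda&\lambda\\-\lambda&0\end{bmatrix}.$$
Its eigenvalues are $1-\beta\mu_\pm$, where $\mu_\pm$ solve $\mu^2-(2+\lambda)\mu+\lambda^2=0$. For $0<\lambda\le2$, both roots lie in $(0,4]$. For $\lambda>2$, we have $|1-\beta\mu_\pm|^2=1-\beta(2+\lambda)+\beta^2\lambda^2<1$.

Thus every mode $\lambda>0$ converges, and the multiplier equation forces its $\xi$-component to zero. In the mode $\lambda=0$, the reference converges to $y^*$. Theorem 5 therefore gives the lower bounds.

For the upper bounds, the velocity is $v(k)=g_k(\mathcal L)r$, where $g_k(\lambda)=2\beta[M(\lambda)^k]_{11}$. On $[0,1]$ the roots are smooth and distinct, with $\mu_+\in[2,3]$ and $\mu_-=\lambda^2/\mu_+$, and
$$g_k=2\beta\,\frac{\mu_+(1-\beta\mu_+)^k-\mu_-(1-\beta\mu_-)^k}{\mu_+-\mu_-}.$$
On $[1,4]$, both $g_k$ and its derivative decay exponentially, uniformly by compactness. Writing $\lambda=2-2\cos\theta$ with $|\theta|\le\pi$, we obtain, for some $b>0$,

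$$|g_k|\le C\big(e^{-bk}+\theta^4e^{-bk\theta^4}\big),\qquad|\partial_\theta g_k|\le C\big(e^{-bk}+|\theta|^3e^{-bk\theta^4}\big).\tag{14}$$

The $L^2(d\theta)$ norms of these two functions are $O(k^{-9/8})$ and $O(k^{-7/8})$. Split the Fourier series of $g_k$ at index $k^{1/4}$, and apply Cauchy–Schwarz and Parseval to each part. The absolute values of the coefficients then sum to $O(1/k)$. Hence $\|v_i(k)\|\le C/(k+1)$ on every ring. The first bound in (14) also gives $\sum_k(k+1)\|v(k)\|_*^2\le C$.

Every nonzero ring frequency satisfies $|\theta|\ge2\pi/N$, so by (14) the steps $k\ge N^5$ contribute $O(1)$ to each path. Over the earlier steps, the pointwise bound sums to $O(\log N)$. Cauchy–Schwarz bounds the fleet average over these steps by $O(\sqrt{\log N})$. Finally, $y_i$ is the output of a stable linear filter driven by $\xi_i$ from rest, which increases path length by at most a constant factor. ∎

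**Remark 3.** Since $\mu_-\asymp\lambda^2$, the slowest decaying mode of (4) on a ring has a time constant of order $N^4$. For $1<c<4$, the protocol of Theorem 2 is therefore asymptotically faster as well as shorter in travel.

## 6 Conclusions

For deterministic anonymous robots with a deadline $O(N^c)$, $c>1$, this paper determines the travel needed for least-squares coordination up to an additive constant. The optimal fleet average is the maximal variation of a bounded martingale with $\log_c\ln N$ steps. On rings, the travel orders of the algorithm of [1] cannot be improved within the LTI class of Section 5.2. Outside that class, $\log N$ can be replaced by $\log\log N$, and no protocol with a polynomial deadline has a smaller order.

The results are asymptotic, and $H$ grows very slowly. The optimal protocol also needs a common starting time and static references, and the lower bounds do not cover randomised protocols. Two gaps remain. For $q\ge2$, the coefficient of $1/\varepsilon$ in the fleet average is located only between $1/2$ and $1$. For exactly linear deadlines, only lower bounds are proved.
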